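# When Are Independent Sequences the Hardest to Predict? A Criterion, and a Rigidity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_1,\dots,x_n$ be a sequence with finitely many possible values, to be predicted term by term under a bounded payoff. For guessing 0-1 sequences, fair coin tosses force as much regret as any sequence can. We ask for which payoffs an iid law has this property up to $o(\sqrt n)$.

In Sect. 1 we give a necessary and sufficient condition, for every law under which all categories have positive probability and all actions have the same expected payoff. With finitely many actions it says that, along each edge of the payoff polytope, the law maximizes the variance of the payoff difference among the laws for which both ends are optimal. If the condition fails, one change of law at time $n/2$ forces more regret. For games without such a law we obtain separate sufficient conditions for iid sequences to be hardest and to fall short.

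In the finite case, Sect. 2 gives an algorithm that is minimax up to $O(\log n)$ when the condition holds. Sect. 3 treats symmetric games and three categories. Sect. 4 concerns the prediction of signs in finitely many contexts. If a worst iid law uses every context, then either the game is a weighted sum of coin-guessing games and iid sequences are exactly hardest for every $n$, or they fall short by a constant factor. Sect. 5 shows that, in finite games, a shortfall persists when the law is hidden from the predictor.

## 1 The Criterion

Let $x_1,\dots,x_n$ take values in $\{1,\dots,k\}$. We identify an action with its payoff vector $a\in\mathbb R^k$, so that it earns $a(x)$ when $x$ is observed. We allow randomization and count expected payoffs, and accordingly take the set $K$ of actions to be compact and convex. The game is *finite* if $K$ is a polytope. Guessing the next category, as in Lerche and Sarkar (1994), corresponds to the unit simplex.

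For compact $G\subset K$ put $h_G(z)=\max_{a\in G}\langle a,z\rangle$, and let $h=h_K$. Let $F(z)$ be the face of $K$ on which $\langle a,z\rangle=h(z)$, and let
$$D(z,a)=h(z)-\langle a,z\rangle\ge0.$$
A *law* is a probability vector $q$, and $F(q)$ is its set of Bayes actions. The letter $C$ denotes constants that do not depend on $n$.

An algorithm knows $n$ and chooses $a_t\in K$ on the basis of $x_1,\dots,x_{t-1}$. Let $N_t$ be the vector of category counts up to time $t$. The *regret* against a set $K'\subset K$ is $h_{K'}(N_n)-\sum_t a_t(x_t)$. Let $V_n(K')$ be its minimax value over all algorithms and all sequences, and let $V_n=V_n(K)$.

On iid variables with law $q$, even an algorithm that knows $q$ earns at most $h(q)$ per round. Hence
$$I_n(q):=E_q\,h(N_n)-nh(q)\le V_n .$$
Put $I_n=\max_qI_n(q)$. We say that iid sequences are *hardest* if $V_n-I_n=o(\sqrt n)$. They *fall short* if $\liminf (V_n-I_n)/\sqrt n>0$.

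Lerche and Sarkar observed that iid variables are hardest to predict as far as the limiting success rate is concerned. On that scale the statement holds for every $K$, since $V_n=O(\sqrt n)$. On the scale $\sqrt n$ it holds for guessing two categories, where Cover (1965) showed $V_n=I_n$.

With three categories there is an obstruction. Under the uniform law, the payoff difference between two guesses has variance $\frac23$. Once the third category is far behind, a fair coin on the two leaders keeps both guesses optimal and raises this variance to $1$. We shall see that obstructions of this kind decide the question.

Let $B^q$ be centered normal with covariance $\operatorname{diag}(q)$, and put
$$w(q)=E\,h_{F(q)}(B^q),\qquad L_q=\sum_xq_x\partial_x^2 .$$
Call $q$ *dominant* if, in the sense of distributions,
$$L_p\,h_{F(p)}\le L_q\,h_{F(p)}\quad\text{for every law }p\text{ with }F(p)\subset F(q).\tag{1}$$
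Call $q$ *regular* if no two distinct actions in $F(q)$ agree on the support of $q$. Every law with full support is regular.

For finite games, (1) is elementary. Let $G$ be a polytope, let $d_e=a-b$ for its edge $e=[a,b]$, and let $\sigma_e$ be surface measure on the normal cone of $e$. The gradient of $h_G$ jumps by $d_e$ across that cone, so
$$\nabla^2h_G=\sum_e|d_e|^{-1}d_ed_e^{T}\,\sigma_e .\tag{2}$$
The measures $\sigma_e$ are mutually singular. Also $F(\frac{p+q}2)=F(p)\cap F(q)$ whenever this intersection is nonempty. Therefore $q$ is dominant if and only if
$$\operatorname{Var}_p(a-b)\le\operatorname{Var}_q(a-b)\quad\text{for each edge }[a,b]\text{ of }F(q)\text{ and each law }p\text{ with }a,b\in F(p).\tag{3}$$
For such $p$ the variance equals $\sum_xp_xd_e(x)^2$. So (3) amounts to one linear program per edge.

**Theorem 1** *Let $K$ be any compact convex set of actions, and let $q$ be a law.*

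*(i) If $q$ is dominant, then $V_n(F(q))/\sqrt n\to w(q)$.*

*(ii) If $q$ is regular and not dominant, then $\liminf V_n(F(q))/\sqrt n>w(q)$. The excess is forced by a process that follows $q$ up to time $n/2$ and then, depending on the counts, either continues or changes to one other fixed law.*

*In particular, if $q$ has full support and $F(q)=K$, then $V_n/\sqrt n\to w(q)$ if and only if $q$ is dominant.*

**Theorem 2** *For any $K$, the function $w$ attains its maximum $w^*$, and $I_n/\sqrt n\to w^*$.*

*(i) Suppose there are finitely many dominant laws $q^i$ such that, for every law $p$, the face $F(p)$ lies in some $F(q^i)$. Then iid sequences are hardest.*

*(ii) If $w^*$ is attained at a regular law that is not dominant, then iid sequences fall short.*

Thus a law of full support that equalizes all actions and withstands a single change point withstands every adaptive strategy.

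We begin the proofs with two general facts. Let $q_t$ be the conditional law of $x_t$ given the past. Put $S_n=N_n-\sum_tq_t$, and let $A\in K'$ maximize $\langle A,N_n\rangle$. Backward induction, with the minimax theorem at each step, gives
$$V_n(K')=\max E\Big[h_{K'}(N_n)-\sum_th(q_t)\Big]=\max E\Big[\langle A,S_n\rangle-\sum_tD(q_t,A)\Big],\tag{4}$$
where the maximum is over all processes (Abernethy, Agarwal, Bartlett and Rakhlin, 2009). We call $E\sum_tD(q_t,A)$ the *cost* of the process.

Next, for $G\subset F(q)$,
$$h_G(z+sq)=h_G(z)+sh(q)\qquad(s\in\mathbb R).\tag{5}$$
Under iid $q$, the vector $Y^q_n=(N_n-nq)/\sqrt n$ has a normal limit $Y^q$. The vector $B^q$ is distributed as $Y^q+\xi q$ with $\xi$ independent and standard normal. By (5), $E\,h_G(z+Y^q)=E\,h_G(z+B^q)$.

**Lemma 1** *If $R_n\to\infty$, then $\max_\theta E\max_{a\in K}[\langle a,Y_n^\theta\rangle-R_nD(\theta,a)]\to\max_qw(q)$, where $\theta$ ranges over laws.*

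*Proof.* Restricting $a$ to $F(\theta)$ shows that the lower limit is at least $\sup w$. Take a subsequence realizing the upper limit along which the maximizers $\theta_n$ converge to a law $q$. Replace $R_n$ by a fixed $R$. The central limit theorem bounds the upper limit by $E\max_a[\langle a,Y^q\rangle-RD(q,a)]$, which decreases to $w(q)$ as $R\to\infty$. ∎

The choice $R_n=\sqrt n$ gives the first assertion of Theorem 2. Taking iid $q$ in (4) gives $\liminf V_n(F(q))/\sqrt n\ge w(q)$. Two cases remain.

**Case 1. $q$ is regular and not dominant.**

Write $F=F(q)$. Let $p$ violate (1), and put $G=F(p)\subset F$. There is a $z_0$ with
$$E\,h_G(z_0+B^p/\sqrt2)>E\,h_G(z_0+B^q/\sqrt2).\tag{6}$$
Otherwise homogeneity would give $E\,h_G(z+\sqrt\varepsilon B^p)\le E\,h_G(z+\sqrt\varepsilon B^q)$ for all $z$ and $\varepsilon>0$. Convolving with a smooth nonnegative test function and differentiating at $\varepsilon=0$ would yield (1) for $p$.

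Consider the continuous function
$$\Delta(z)=E\,h_G(z+B^p/\sqrt2)-E\,h_F(z+B^q/\sqrt2).$$
As $R\to\infty$, $h_F(y+Rp)-Rh(p)$ decreases to $h_G(y)$. So (5) and (6) show that $\Delta(z_0+Rp)>0$ for large $R$.

The function $\Delta$ is invariant under translations by the space $Z$ orthogonal to $F-F$. Regularity means that $Z$ and the support of $B^q$ together span $\mathbb R^k$. Consequently $E\,\Delta^+(B^q/\sqrt2)>0$.

Now draw $n_1=\lfloor n/2\rfloor$ observations from $q$, and put $z=(N_{n_1}-n_1q)/\sqrt n$. Continue with $p$ if $\Delta(z)>0$, and with $q$ otherwise. In the first event use $h_F\ge h_G$, and note that every action of $G$ is Bayes in every round. By (4), (5) and the central limit theorem,
$$\liminf V_n(F)/\sqrt n\ge w(q)+E\,\Delta^+(B^q/\sqrt2).$$
This proves Theorem 1(ii). Since $V_n\ge V_n(F)$, it also proves Theorem 2(ii).

**Case 2. The laws concerned are dominant.**

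We treat Theorem 1(i), with $K'=F(q)$, and Theorem 2(i), with $K'=K$, together. We first extend (1). Suppose that $q$ is dominant and that $G=F(p_0)\subset F(q)$ for a law $p_0$. Then
$$L_ph_G\le L_qh_G\quad\text{whenever }G\subset F(p).\tag{7}$$
To see this, apply (1) to $(1-\varepsilon)p+\varepsilon p_0$, whose face is $G$, and let $\varepsilon\to0$.

Take maximizing processes in (4). Since $V_n(K')\ge0$ and $E|S_n|\le\sqrt n$, their cost is at most $C\sqrt n$. For $s\in[0,1]$ put
$$\Lambda^n(s)=n^{-1}\sum_{t\le ns}q_t,\qquad M^n(s)=n^{-1/2}S_{ns},$$
with linear interpolation. Fourth moments show that $(\Lambda^n,M^n,A)$ is tight. Pass to a subsequence along which $V_n(K')/\sqrt n$ tends to its upper limit and this triple converges in law to $(\Lambda,M,A)$. Use the right-continuous filtration generated by $(\Lambda,M)$. The limit has four properties.

a) $\Lambda$ is Lipschitz, and its derivative $p(s)$ is a law for almost every $s$.

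b) $M$ is a continuous martingale with $d\langle M\rangle\le\operatorname{diag}(p(s))\,ds$. Indeed, for each $y$ the process $\langle y,M\rangle^2-\sum_xy_x^2\Lambda_x$ inherits the supermartingale property from the discrete processes.

c) Almost surely $A\in F(\Lambda(s)-\Lambda(r))$ for all $r<s$. Indeed, $D(\cdot,A)$ is sublinear, so before the limit $E\,D(\Lambda^n(s)-\Lambda^n(r),A)\le C/\sqrt n$.

d) $\limsup V_n(K')/\sqrt n\le E\langle A,M(1)\rangle$, by (4) and uniform integrability.

For $s>0$ put $G_s=F(\Lambda(s)+q)$ in the first situation and $G_s=F(\Lambda(s))$ in the second. By c), $A\in G_s$ and
$$G_s=G_r\cap F(\Lambda(s)-\Lambda(r))\qquad(r<s).$$
Thus $G_s$ decreases. Each strict decrease lowers the dimension, so there are at most $k$ changes, and they occur at stopping times. Differentiating within the intervals of constancy shows that $G_s\subset F(p(s))$ for almost every $s$.

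In the first situation $G_{0+}\subset F(q)$. In the second, choose $q$ among the $q^i$ so that this inclusion holds. The choice is measurable at time $0$.

Let $\eta$ be a smooth probability density with compact support, and put
$$f_G(s,z)=E\,(h_G*\eta)(z+\sqrt{1-s}\,B^q).$$
This function is convex in $z$, has bounded derivatives, and satisfies $\partial_sf_G=-\frac12L_qf_G$. Between two changes the face equals a set $G$ that is known at the start of the interval. By Itô's formula, b) and (7), the drift of $f_G(s,M(s))$ there is at most $\frac12(L_{p(s)}-L_q)f_G\le0$. At a change, replacing $G$ by a smaller set does not increase $f_G$. Hence
$$E\,(h_{G_1}*\eta)(M(1))\le E\,f_{F(q)}(0,0).$$
Shrink the support of $\eta$ to the origin, and use $A\in G_1$ and d). We obtain $\limsup V_n(K')/\sqrt n\le w(q)$ in the first situation, and the bound $\max_iw(q^i)\le w^*$ in the second. Theorems 1 and 2 are proved. ∎

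## 2 An Algorithm for Finite Games

Let $K$ be a polytope, and let $q$ be a law of full support with $F(q)=K$. Put $u_t(z)=E\,h(z+\sqrt t\,B^q)$. When $t$ rounds remain, including the present one, and the counts are $z$, compute
$$v(x)=\partial_xu_t(z)+\tfrac12\big(\partial_x^2u_t(z)-L_qu_t(z)\big),\qquad x=1,\dots,k.$$
The algorithm plays the point of $K$ nearest to $v$.

**Theorem 3** *In this setting, let $q$ be dominant and $n\ge2$. Then the regret of the algorithm is at most $w(q)\sqrt n+C\log n$ on every sequence, and $I_n(q)\ge w(q)\sqrt n-C\log n$.*

The first term of $v$ is the average leader after a normal perturbation. The second term corrects for the unequal variances contributed by different categories. Condition (3) says exactly that these corrections point into $K$.

*Proof.* Subtracting a constant from all payoffs, we may assume $h(q)=0$. Then $\langle q,v\rangle=0$ by (5). The derivatives of $u_t$ of order $j\ge1$ are $O(t^{(1-j)/2})$, and $\partial_tu_t=\frac12L_qu_t$. Therefore
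$$u_t(z+e_x)-u_{t+1}(z)=v(x)+O(1/t).$$
Summing along the sequence, and using that $u_1-h$ is bounded, we get
$$h(N_n)=w(q)\sqrt n+\sum_{r=1}^nv_r(x_r)+O(\log n),$$
where $v_r$ is the vector computed in round $r$. Taking expectations under $q$ gives the bound on $I_n(q)$. It remains to show that $\operatorname{dist}(v,K)\le C/t$.

For an edge $e$, let $m_e$ be its midpoint and $\mathcal N_e$ its normal cone. Put
$$\rho_e(x)=d_e(x)^2-\operatorname{Var}_q(d_e),$$
so that $\langle q,\rho_e\rangle=0$. If $y\in\mathcal N_e$ and $s$ is large, then $y+sq$ is a positive multiple of a law for which $e$ is Bayes. So (3) gives $\langle y,\rho_e\rangle\le0$. By Farkas' lemma $\rho_e$ lies in the tangent cone of $K$ at $m_e$. Hence there is a $\delta>0$ with $m_e+\delta\rho_e\in K$ for all $e$.

Let $\gamma_t$ be the density of $z+\sqrt tB^q$, and let $\pi_a$ be the mass it gives to the normal cone $\mathcal N_a$ of the vertex $a$. By (2),
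$$v=\sum_a\pi_aa+\tfrac12\sum_e\omega_e\rho_e,\qquad\omega_e=|d_e|^{-1}\int\gamma_t\,d\sigma_e .$$
Let $\omega_e'$ be the part of this integral over $|y-z|\le t^{2/3}$. Then $\omega_e-\omega'_e\le C/t$.

Let $a$ be an end of $e$, and fix $\xi$ in the interior of $\mathcal N_a$. The sets $\mathcal N_e+s\xi$, $s\ge0$, are disjoint and lie in $\mathcal N_a$. Fix $T>0$. For large $t$ we have $\gamma_t(y+s\xi)\ge\gamma_t(y)/2$ whenever $s\le T$ and $|y-z|\le t^{2/3}$. Thus $\pi_a\ge cT\omega_e'$, with $c>0$ independent of $T$ and $z$.

Choosing $T$ large gives $\sum_{e\ni a}\omega_e'\le4\delta\pi_a$ for every vertex $a$ and all large $t$. Then
$$\sum_a\pi_aa+\sum_e\frac{\omega'_e}{2\delta}\big[(m_e+\delta\rho_e)-m_e\big]$$
is a convex combination of points of $K$, and it is within $C/t$ of $v$. The finitely many remaining values of $t$ affect only $C$. ∎

## 3 Symmetric Games, and Three Categories

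Throughout this section all actions have the same coordinate sum and $\dim K=k-1$. The uniform law $\bar q$ is then the only law whose face is $K$.

**Theorem 4** *Suppose in addition that $K$ is invariant under a transitive group of permutations of the categories. If $\bar q$ is dominant, iid sequences are hardest. Otherwise they fall short.*

*Proof.* The first statement is Theorem 2(i). For the second, let $q$ maximize $w$. If $q=\bar q$, apply Theorem 2(ii).

Otherwise $F(q)$ is a proper face. Let $b\in F(q)$ be the expectation of a measurably chosen maximizer of $\langle a,B^q\rangle$ over $F(q)$. Then
$$E\,h_{F(q)}(z+\sqrt{1-\varepsilon}\,B^q)\ge\sqrt{1-\varepsilon}\,w^*+\langle b,z\rangle .$$
The only invariant point of $K$ is its centroid, which lies in the relative interior. So $gb\ne b$ for some $g$ in the group.

Draw $\lfloor\varepsilon n\rfloor$ observations from $\bar q$, with centered counts $z\sqrt n$. Continue with $q$ if $\langle b,z\rangle\ge\langle gb,z\rangle$, and with $gq$ otherwise. By (4),
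$$\liminf V_n/\sqrt n\ge\sqrt{1-\varepsilon}\,w^*+\tfrac12\sqrt\varepsilon\,E|\langle b-gb,B^{\bar q}\rangle| .$$
This exceeds $w^*$ for small $\varepsilon$. ∎

We give three applications.

a) *Ranked lists.* The predictor ranks the categories and earns $c_i$ if the observed category has rank $i$. Here $c_1\ge\dots\ge c_k$, and the $c_i$ are not all equal. Then iid sequences are hardest if and only if $c_1=\dots=c_{k-1}$.

Suppose that $c_i>c_{i+1}$ for some $i\le k-2$. Interchanging the categories of ranks $i$ and $i+1$ gives an edge. Both its ends are Bayes for the uniform law on the first $i+1$ categories. That law gives the variance $2(c_i-c_{i+1})^2/(i+1)$, against $2(c_i-c_{i+1})^2/k$ for $\bar q$. So (3) fails.

If instead $c_1=\dots=c_{k-1}$, an action names one category to avoid. Avoiding $x$ and avoiding $y$ are both Bayes only if $p_x=p_y=\min_jp_j\le1/k$. So (3) holds.

In particular, for guessing the next category, iid sequences are hardest only when $k=2$.

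b) *Three categories, without symmetry.* Let $k=3$. Then $V_n/\sqrt n\to w(\bar q)$ if and only if the Bayes action is unique for every law having two probabilities above $\frac13$.

Indeed, proper faces are points or segments. If $p=\bar q+\nu$ exposes a segment, the direction of that segment is $d=(\nu_2-\nu_3,\nu_3-\nu_1,\nu_1-\nu_2)$. Since $\sum\nu_x=0$,
$$\sum_x\nu_xd(x)^2=-9\nu_1\nu_2\nu_3 .$$
By (2), the law $p$ violates (1) exactly when this is positive, that is, when two of the $\nu_x$ are positive. Theorem 1 now applies.

c) *Strictly convex action sets.* If every proper face of $K$ is a point, (1) holds trivially for $\bar q$. So $V_n/\sqrt n\to E\,h(B^{\bar q})$, for any $k$.

## 4 A Rigidity Theorem for the Prediction of Signs

Now an observation is a pair $(j,y)$, with a context $j\in\{1,\dots,m\}$ and a sign $y=\pm1$. An action is a function $f$ in a compact convex set $\mathcal F\subset\mathbb R^m$, and it earns $yf(j)$. This includes prediction with finitely many experts. It also includes online linear optimization against any finite symmetric set of vectors.

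Let $H$ be the support function of $\mathcal F$. For a law $\lambda$ on the contexts, and independent standard normal $g_j$, put
$$W(\lambda)=E\,H(\sqrt{\lambda_1}g_1,\dots,\sqrt{\lambda_m}g_m).$$
A law $p$ with context marginal $\lambda$ has $w(p)\le W(\lambda)$. Equality holds when the signs are fair, because then every action is Bayes. So $w^*=\max W$.

Call $\mathcal F$ a *sign zonotope* if it is a Minkowski sum
$$\mathcal F=b+\sum_{s\in\{-1,1\}^m}c_s[-s,s],\qquad c_s\ge0 .$$
Such a game is a weighted sum of coin-guessing games, one for each sequence $y_ts(j_t)$.

**Theorem 5** *Let $\lambda$ maximize $W$, and let $J$ be its support.*

*(i) If $\mathcal F$ is a sign zonotope, then $V_n=I_n$ for every $n$.*

*(ii) If the restriction of $\mathcal F$ to $J$ is not a sign zonotope, then iid sequences fall short.*

*(iii) If $\mathcal F$ is the convex hull of three or more distinct functions with values $\pm1$, then iid sequences fall short.*

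If $\lambda$ has full support, (i) and (ii) leave no middle ground. Either Cover's exact identity holds, or a constant factor is lost. The reason is that dominance forces $H$ to satisfy a system of wave equations.

**Lemma 2** *If $\partial_1^2H=\dots=\partial_m^2H$ as distributions, then $\mathcal F$ is a sign zonotope.*

*Proof.* We use induction on $m$, the case $m=1$ being clear. Put $\alpha=e_1-e_m$ and $\beta=e_1+e_m$. Then $\partial_\alpha\partial_\beta H=0$, so
$$H(z+r\alpha+r\beta)+H(z)=H(z+r\alpha)+H(z+r\beta).$$
At $z=0$ this gives $H(\alpha+\beta)=H(\alpha)+H(\beta)$. Subtract $r$ times this number from both sides, and let $r\to\infty$. We get
$$H_{\alpha+\beta}+H=H_\alpha+H_\beta ,$$
where $H_\gamma$ is the support function of the face $\mathcal F_\gamma$ exposed by $\gamma$.

Each $H_\gamma$ is a locally uniform limit of translates of $H$ minus constants, so it satisfies the same equations. The function $H_{\alpha+\beta}$ is affine in the direction $e_1$. Hence all its pure second derivatives vanish, and by convexity it is linear. Thus $\mathcal F$ is a translate of $\mathcal F_\alpha+\mathcal F_\beta$.

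On $\mathcal F_\alpha$ the difference $f(1)-f(m)$ is constant. So $H_\alpha$ is a linear function plus a function of $(z_1+z_m,z_2,\dots,z_{m-1})$, and the latter satisfies the equations in $m-1$ variables. By induction $\mathcal F_\alpha$ is a sign zonotope, with generators satisfying $s(m)=s(1)$. The same argument applies to $\mathcal F_\beta$, with $s(m)=-s(1)$. ∎

*Proof of Theorem 5.* (i) Cover's algorithm guesses $n$ signs, with payoff $\pm1$, and has regret $E|\varepsilon_1+\dots+\varepsilon_n|$ on every sequence. Here the $\varepsilon_t$ are independent fair signs. Run one copy for each $s$. The total regret is $\sum_sc_sE|\varepsilon_1+\dots+\varepsilon_n|$, and any iid law with fair signs forces this amount.

(ii) Discard the contexts outside $J$, and let $H$ now refer to the restricted class. This does not increase $V_n$. Let $q$ have marginal $\lambda$ and fair signs. It has full support, equalizes all actions, and satisfies $w(q)=w^*$.

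Suppose that $q$ is dominant. Apply (1) to the law with fair signs in the single context $j$. This gives
$$\partial_j^2H\le\sum_{i\in J}\lambda_i\partial_i^2H\qquad(j\in J).$$
Averaging with the positive weights $\lambda_j$ shows that all these inequalities are equalities. Lemma 2 then contradicts the hypothesis. So $q$ is not dominant, and Theorem 1(ii) applies.

(iii) Suppose that the restriction to $J$ is a sign zonotope. Its vertices are the restrictions of the given functions. Each edge is parallel to a sign vector, so its ends differ in every coordinate and its midpoint is $0$. Hence there is at most one edge, and there are at most two vertices.

Two of the given functions therefore agree on $J$ and differ at some $j\notin J$. Their common restriction is the Gaussian maximizer with probability at least $\frac12$. Choosing between them according to the sign of $g_j$ gives
$$W((1-\varepsilon)\lambda+\varepsilon\delta_j)\ge\sqrt{1-\varepsilon}\,W(\lambda)+\tfrac12\sqrt\varepsilon\,E|g_j| .$$
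For small $\varepsilon$ this contradicts the maximality of $\lambda$. So (ii) applies. ∎

The processes used for (ii) and (iii) have fair signs throughout. Under either hypothesis, therefore, the sequential Rademacher complexity of $\mathcal F$ asymptotically exceeds its ordinary worst-case Rademacher complexity by a constant factor.

## 5 Hiding the Law from the Predictor

So far the iid benchmark has allowed the predictor to know the law. Let $U_n$ be the minimax expected regret over iid sequences of unknown law. Then $I_n\le U_n\le V_n$. One might hope that the difficulty of learning the law closes the gap. In finite games it does not.

**Theorem 6** *In a finite game in which iid sequences fall short, $\liminf(V_n-U_n)/\sqrt n>0$.*

In such a game, one algorithm beats the minimax bound by a constant factor on every iid source. Throughout the proof, the best action $A$ is chosen among the vertices of $K$.

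**Lemma 3** *In a finite game, every sequence of processes with cost $O(\sqrt n)$ satisfies $E\langle A,S_n\rangle\le V_n+o(\sqrt n)$.*

*Proof.* Let $\mathcal A_t$ be the set of vertices $a$ with $\sum_{r\le t}D(q_r,a)\le n^{2/3}$. Put $\kappa_t=\sum_{a\in\mathcal A_t}D(q_t,a)$, so that $\sum_t\kappa_t\le Cn^{2/3}$. Markov's inequality gives $P(A\notin\mathcal A_n)\le Cn^{-1/6}$.

Suppose that $\mathcal A_t$ is nonempty and that some law makes all its members Bayes. Let $q_t'$ be the nearest such law to $q_t$. These laws form a polyhedron, and the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman, 1952). So $|q_t'-q_t|\le C\kappa_t$. Draw $x_t'$ from $q_t'$, maximally coupled with $x_t$.

Skip all other rounds. In a skipped round either $\mathcal A_t$ is empty, or by compactness $\kappa_t$ exceeds a positive constant. The martingale $S'_n$ of the new sequence therefore satisfies
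$$E|S_n'-S_n|^2\le Cn^{2/3}+Cn\,P(\mathcal A_n=\emptyset)\le Cn^{5/6}.$$

Put $A'=A$ if $A\in\mathcal A_n$. Otherwise take $A'$ from the last nonempty $\mathcal A_t$. Then $A'$ is Bayes for every $q_t'$.

The minimax algorithm for horizon $n$ has regret at most $V_n$ on shorter sequences too. Indeed, a short sequence can be completed by iid draws from its empirical law without decreasing the expected regret. Applying this algorithm to the new sequence gives
$$V_n\ge E\langle A',S_n'\rangle=E\langle A,S_n\rangle-o(\sqrt n).\qquad∎$$

*Proof of Theorem 6.* Suppose that $V_n-U_n=o(\sqrt n)$ along a subsequence. We show that $U_n\le(w^*+o(1))\sqrt n$ along it, which is a contradiction.

By the minimax theorem, $U_n$ is the Bayes regret for some prior on the law $\theta$. Put
$$m_t=E(\theta\mid x_1,\dots,x_t),\qquad\pi_t(a)=P(A=a\mid x_1,\dots,x_t).$$
Then $U_n$ is the expectation in (4) with $q_t=m_{t-1}$. The cost is $O(\sqrt n)$ because $U_n\ge0$, and Lemma 3 improves this to $o(\sqrt n)$. Comparison with the empirical law gives $E|\theta-m_t|^2\le1/t$ and $\|\theta-m_t\|_4\le C/\sqrt t$.

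Fix small $\varepsilon,\delta>0$ and a large integer $\ell$. The constants below do not depend on them. Choose $\ell+1$ times in $[\varepsilon n,2\varepsilon n]$, with gaps of order $\varepsilon n/\ell$, at each of which $E\,D(m_t,A)=o(n^{-1/2})$. By orthogonality of martingale increments, two consecutive times $s<t$ satisfy
$$E|\pi_t-\pi_s|^2\le2/\ell,\qquad E|m_t-m_s|^2\le2/(\ell\varepsilon n).$$

For vertices $a,b$ let $\Omega=\{\pi_s(a)\ge\delta,\ \pi_s(b)\ge\delta\}$. Put $d=a-b$ and $Z=\langle d,N_t-N_s-(t-s)m_s\rangle$. Then $\|Z\|_4\le C\sqrt{t-s}$. Conditioning first on the data up to $t$, and then on $\theta$ and the data up to $s$, gives
$$E\big[1_\Omega\langle d,m_t-m_s\rangle Z\big]=(t-s)\,E\big[1_\Omega\langle d,\theta-m_s\rangle^2\big].\tag{8}$$

Let $\Omega'\subset\Omega$ be the event that $\pi_t(a)$ or $\pi_t(b)$ is below $\delta/2$. Then $P(\Omega')\le C/(\ell\delta^2)$. For $r=s,t$ we have
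$$|\langle d,m_r\rangle|\le D(m_r,a)+D(m_r,b),\qquad E\,D(m_r,A)=E\sum_{a'}\pi_r(a')D(m_r,a').$$
Hence $\sqrt n\,\langle d,m_t-m_s\rangle1_{\Omega\setminus\Omega'}\to0$ in probability. By the moment bounds, $\Omega\setminus\Omega'$ contributes $o(1)$ to the left side of (8). By Hölder's inequality, $\Omega'$ contributes at most $C\ell^{-1}(\ell\delta^2)^{-1/4}$. Thus
$$n\,E\big[1_\Omega\langle d,\theta-m_s\rangle^2\big]\le C\varepsilon^{-1}(\ell\delta^2)^{-1/4}+o(1).\tag{9}$$

Put $Y=N_n-N_s-(n-s)\theta$. The first $s$ rounds contribute at most $C\sqrt s$ to (4), and $E\,h(m_r)$ is nondecreasing in $r$. So
$$U_n\le C\sqrt{\varepsilon n}+E\big[\langle A,Y\rangle-(n-s)D(m_s,A)\big]+(n-s)E\langle A,\theta-m_s\rangle .$$

In the second term, lower the coefficient $n-s$ to $n^{3/4}$. Then replace $m_s$ by $\theta$, at an expense of $o(\sqrt n)$. By Lemma 1 this term is at most $(w^*+o(1))\sqrt n$.

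In the third term, subtract from $A$ the vertex maximizing $\pi_s$. This leaves the expectation unchanged. Since $P(\pi_s(A)<\delta)\le C\delta$, the Cauchy–Schwarz inequality and (9) bound the term by
$$C\sqrt n\,\big(\sqrt{\delta/\varepsilon}+\varepsilon^{-1/2}(\ell\delta^2)^{-1/8}+o(1)\big).$$
Divide by $\sqrt n$. Let $n\to\infty$, then $\ell\to\infty$, then $\delta\to0$, and finally $\varepsilon\to0$. ∎

## 6 Connection with Earlier Work

Lerche and Sarkar (1994) derive their three-category result from Blackwell (1956), and Lerche (2011) extends it to any number of categories. These results concern the limiting success rate, and nothing above contradicts them.

The closest general work is Abernethy, Agarwal, Bartlett and Rakhlin (2009), from which we take (4) and the benchmark $I_n$. They note that iid laws are sometimes optimal up to a constant factor and sometimes are not. We know of no earlier general criterion for the constant to be one.

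Particular games were known on both sides. Besides Cover's game, the uniform law is exactly least favorable for avoiding one category (Abernethy and Warmuth, 2010; Luo and Schapire, 2014). For three experts, Gravin, Peres and Sivan (2016) found an optimal adversary that depends on the ranking of the experts. Drenska and Kohn (2020) describe the expert problem by a nonlinear equation; see also Calder and Drenska (2026).

Cesa-Bianchi and Lugosi (1999) showed that fair signs are least favorable for static experts. There the order of the contexts is fixed in advance, whereas in Theorem 5 the adversary chooses it. Sequential Rademacher complexity is due to Rakhlin, Sridharan and Tewari (2015).

The algorithm of Sect. 2 is a normal version of Cover's device of simulating the future, which Rakhlin, Shamir and Sridharan (2012) developed as random playout. The use of Itô's formula in Case 2 is the usual verification argument of stochastic control. Condition (3) resembles the hypothesis of the Sudakov–Fernique inequality, with only the edges compared, each over the laws that keep it optimal.

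Finally, we note what is not settled here. Theorem 1(ii) requires regularity. For a general game, the two parts of Theorem 2 are not exhaustive, since a law that is not dominant may be irrelevant when another face yields more regret. Theorem 6 is proved only for finite games.
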